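# Sharp Limits of Density-Constrained Offline Reinforcement Learning with Deterministic Dynamics and Stationary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The CPED method for offline reinforcement learning (RL) confines the policy to state–action pairs whose estimated joint density exceeds a threshold. We determine what this restriction costs, and how well any other method can do, in finite deterministic MDPs whose data and initial states follow a stationary distribution $\mu$ of the behavior policy. Let $\Phi(u)=\sum_{s,a}\min\{\mu(s,a),u\}$ and let $T$ be the effective horizon. Over instances with a given bound $\Phi$, the worst-case loss of a density threshold $t$ is of order $\min\{T\Phi(t),\Phi(\Phi(t))\}$. If the mean negative log-likelihood is at most $H$, a loss of at most $\delta$ at every horizon requires a cutoff on the negative log-likelihood of order $e^{H/\delta}$, for fixed $\delta$ and large $H$. CPED uses the mean itself. We also find the minimax regret from $n$ independent transitions, up to absolute constants, for every $n$, every $T$ and every profile $\Phi$ with no atom above $1/2$. On a finite support, stitching saves exactly a logarithmic factor. Under an entropy bound $H$ and $T\gg\log n$, the minimax regret is $(1+o(1))H/\log\log n$.

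## 1 Introduction

An offline RL agent cannot test the actions that are missing from its dataset. Policy control methods respond by keeping the learned policy inside a safe region. Zhang et al. (2023) make this region explicit in CPED. They fit a density model $p$ to the state–action pairs and declare a pair safe if $-\log p(s,a)<\epsilon$. In their experiments, $\epsilon$ is set to the batch mean.

Their Theorem 4.1 gives an $n^{-1/2}$ rate for the density estimate. Their Theorems 4.2 and 4.3 state that CPED reaches the best value on the support of the behavior policy, with probability tending to one. These two statements give no rate in $n$ and no dependence on $\epsilon$. We ask how strong a quantitative version can be.

The obstacle is that likely pairs may be connected only through unlikely ones. Discarding a fraction $q$ of the data distribution is known to cost at most about $Tq$ in normalized value, where $T=1/(1-\gamma)$ (Liu et al., 2020; Kidambi et al., 2020). This bound says nothing once $T>1/q$.

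We study a setting that is favorable to CPED. Transitions and rewards are deterministic, the data distribution is stationary, and policies start from that distribution. The state and action sets are finite, of any size. Our contributions in this setting are as follows.

- **The cost of a threshold.** We find its worst-case loss up to an absolute constant (Theorem 4.1). At long horizons, errors compound by exactly one self-composition of the profile $\Phi$.
- **The mean-likelihood rule.** It can lose almost all of the value, even with the true density. The cutoff needed for a horizon-free guarantee is exponentially larger, and we determine it asymptotically, including the leading constant (Theorem 4.2).
- **The limit for all algorithms.** We find the minimax regret for each profile, sample size and horizon (Theorem 4.3). With at most $M$ pairs in the support and $T\le M$, it is of order $\min\{1,MT/(n\log 2T)\}$.
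- **A doubly exponential sample size.** Under bounded entropy and long horizons, independent transitions give regret $H/\log\log n$. The same number of transitions collected in trajectories gives $O(H/\log n)$ (Theorem 4.4).

## 2 Related Work

**Density constraints.** Fujimoto et al. (2019) analyze planning on the observed pairs of a deterministic MDP, which is the algorithm behind our statistical upper bounds. Liu et al. (2020) threshold an estimated joint density and give value zero to rejected pairs. We adopt that convention. Their Theorem 1 contains the term $Tq$. Kidambi et al. (2020) obtain the same term through a discounted hitting time, and prove a lower bound of order $Tq/\log T$ for a prescribed uncovered mass $q$. Kang et al. (2022) observe that a density superlevel set need not be control invariant, and learn invariant subsets of it. Theorems 4.1 and 4.2 measure how much value this lack of invariance destroys.

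**Statistical limits.** Rajaraman et al. (2020) relate imitation error to the missing mass multiplied by the horizon. We borrow their device of sending wrong guesses to an absorbing state. For independent samples from a deterministic expert on $S$ states, Rashidinejad et al. (2021) obtain the normalized rate $ST/n$ over general MDPs. Horizon-free bounds are known under uniform coverage (Ren et al., 2021) and for trajectory data with a realizable model class (Wang et al., 2024). Zurek et al. (2025) give average-reward bounds in terms of a bias span and a hitting time. Our class of MDPs is narrower than those above. Within it, we obtain matching bounds that depend only on the likelihood values, with no logarithmic gap.

**Tools.** The decomposition of a circulation into cycles is classical (Ahuja et al., 1993). The weighted second-moment argument comes from percolation theory (Lyons, 1992). The bound of order $H/\log n$ on the missing mass under an entropy constraint is due to Berend et al. (2017).

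## 3 Density-Constrained Offline RL Framework

### 3.1 Problem Settings

**Definition 3.1 (Instance).** An instance consists of finite sets $\mathcal S$ and $\mathcal A$, a transition map $f:\mathcal S\times\mathcal A\to\mathcal S$, a reward $r:\mathcal S\times\mathcal A\to[0,1]$, and a probability vector $(\mu_z)$ on the pairs $z=(s,a)$. We require $\mu$ to be stationary:

$$\mu(s):=\sum_a\mu_{(s,a)}=\sum_{z:f(z)=s}\mu_z\qquad\text{for all }s.$$

We view a pair $z=(s,a)$ as an edge from $s$ to $f(z)$. Stationarity then says that $\mu$ is a circulation. The behavior policy is $\pi_\beta(a\mid s)=\mu_{(s,a)}/\mu(s)$. For $\gamma\in[0,1)$ and $T=1/(1-\gamma)$, set

$$V^\pi(s)=(1-\gamma)\,\mathbb E^\pi_s\sum_{i\ge0}\gamma^ir(z_i),\qquad J(\pi)=\sum_s\mu(s)V^\pi(s).$$

As in the actor objective of CPED, states are weighted by the data distribution. Stationarity gives $J(\pi_\beta)=\sum_z\mu_zr(z)$.

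The dataset contains $n$ independent pairs drawn from $\mu$, with their rewards and next states. We write $O$ for the set of observed pairs. The learner knows $\mathcal S$, $\mathcal A$ and $\gamma$, but not $f$, $r$ or $\mu$. The minimax regret of a class $\mathcal M$ of instances is

$$\mathrm{Reg}_n(\mathcal M)=\inf_{\hat\pi}\sup_{\mathcal M}\mathbb E\,[J(\pi_\beta)-J(\hat\pi)].$$

The output policy may be randomized and history dependent.

### 3.2 Safe Regions

For $K\subseteq\mathcal S\times\mathcal A$, let $V_K(s)$ be the largest normalized discounted reward of a finite or infinite walk from $s$ that uses only edges of $K$. Value iteration on $K$ computes $V_K$. Its greedy policy $\pi_K$ satisfies $V^{\pi_K}\ge V_K$, whatever it does at states without a safe action. Define

$$\mathrm{Loss}(K)=J(\pi_\beta)-\sum_s\mu(s)V_K(s).$$

A density model is a probability vector $p$ on the pairs. Its safe region and its mean negative log-likelihood are

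$$K_\epsilon(p)=\{z:-\log p_z<\epsilon\},\qquad \bar\epsilon(p)=\sum_z\mu_z\log(1/p_z).$$

We read the batch-mean rule of CPED, in the limit of large batches, as $\epsilon=\bar\epsilon(p)$. Note that $\bar\epsilon(\mu)$ is the entropy of $\mu$. Logarithms are natural.

### 3.3 The Likelihood Profile

For a nonnegative summable vector $\rho$, define

$$\Phi_\rho(u)=\sum_i\min\{\rho_i,u\},\qquad \Lambda_\rho(q)=\min\{Tq,\Phi_\rho(q)\}.$$

Both functions are continuous, concave, nondecreasing and zero at zero. In particular,

$$\Phi_\rho(u)\ge\Phi_\rho(x)\min\{1,u/x\}\qquad(u\ge0,\ x>0).\tag{1}$$

A finite or countable probability vector $\rho$ is *admissible* if $0<\rho_i\le1/2$ for all $i$. In that case $\Phi_\rho(1/2)=1$, so $\Phi_\rho(u)\ge\min\{2u,1\}$.

Let $\mathcal M(\rho)$ be the class of instances with $\Phi_\mu\le\Phi_\rho$ pointwise. These are the instances whose data distribution is at least as concentrated as $\rho$, in the sense of majorization.

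## 4 Theoretical Analysis

Section 4.1 treats density thresholds, and Section 4.2 treats arbitrary algorithms. All instances are as in Definition 3.1. The proofs are in the appendices.

### 4.1 The Cost of a Density Threshold

**Theorem 4.1.** Let $\gamma\in[0,1)$.

(a) For every instance and every region $K$, $\ \mathrm{Loss}(K)\le\Lambda_\mu(\mu(K^c))$.

(b) For every admissible $\rho$ and every $t\in(0,1/2]$,

$$\tfrac1{86}\,\Lambda_\rho(\Phi_\rho(t))\ \le\ \sup_{\mathcal M(\rho)}\mathrm{Loss}(\{z:\mu_z>t\})\ \le\ \Lambda_\rho(\Phi_\rho(t)).$$

The term $Tq$ in part (a) is the known bound. The term $\Phi_\mu(q)$ holds for a different reason. The cycles that meet $K^c$ carry total flow at most $q=\mu(K^c)$, so deleting them removes at most $q$ from each edge. Part (b) uses the true density, so improving the density estimator cannot remove this loss.

We next consider thresholds chosen from the mean likelihood. Let $\epsilon^*(H,\delta)$ be the infimum of those $\epsilon$ for which $\mathrm{Loss}(K_\epsilon(p))\le\delta$ for every instance, every $\gamma$ and every model with $\bar\epsilon(p)\le H$. Write $h$ for the binary entropy.

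**Theorem 4.2.**

(a) For every integer $N\ge3$ there is an instance with $\bar\epsilon(\mu)\le1+\log N$ and $J(\pi_\beta)=1-1/N$ that has the following property. For all $\epsilon\in[\bar\epsilon(\mu),N]$, every state in the support has an action in $K_\epsilon(\mu)$, yet every policy confined to $K_\epsilon(\mu)$ has $J(\pi)\le N/T$.

(b) For fixed $\delta\in(0,1)$, as $H\to\infty$,

$$\epsilon^*(H,\delta)=(1+o(1))\exp\Big(\frac{H-h(\delta)}{\delta}-1\Big).$$

The same formula holds if only the true density $p=\mu$ is allowed.

*Remark 4.1.* No polynomial function of the mean negative log-likelihood is a valid cutoff at all horizons. The density level $e^{-\epsilon^*}$ is doubly exponentially small in $H/\delta$. On the positive side, part (b) allows an arbitrarily misspecified model.

*Remark 4.2.* Theorem 4.2 of Zhang et al. (2023) treats the safe region as the support of the behavior policy. Part (a) shows that its conclusion does not extend to the mean-likelihood region. Our statement concerns the hard constraint. It does not cover the finite Lagrangian penalty used in their experiments.

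### 4.2 The Minimax Regret

For $k>0$, define

$$\Psi_\rho(k)=\sum_i\rho_i\min\Big\{1,\ \frac1k\log\Big(1+\frac1{n\rho_i}\Big)\Big\},$$

and set

$$R_n(\rho)=\inf_{k\ge1}\Big\{\Phi_\rho(e^k/n)+\Lambda_\rho(\Psi_\rho(k))\Big\}.$$

**Theorem 4.3.** For every admissible $\rho$, every $n\ge1$ and every $\gamma\in[0,1)$,

$$\tfrac1{5000}\,R_n(\rho)\ \le\ \mathrm{Reg}_n(\mathcal M(\rho))\ \le\ 4R_n(\rho).$$

The upper bound is attained by $\pi_O$, which does not use $\rho$.

*Remark 4.3.* We have $\mathbb E\mu(O^c)=\sum_z\mu_z(1-\mu_z)^n\le\Phi_\mu(1/n)$. Theorem 4.1(a) and Jensen's inequality therefore give

$$\mathbb E\,\mathrm{Loss}(O)\le\Lambda_\mu(\Phi_\mu(1/n)).\tag{2}$$

Theorem 4.3 improves on (2) because the learner needs only one good route from each state. Suppose each route is fully observed with probability about $e^{-k}$. Some route is still likely to be available if the routes together carry much more flow than $e^k/n$. The lower bound shows that this is all that stitching can gain.

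**Theorem 4.4.** Fix $H>0$, and let $\mathcal M_H$ be the class of instances with entropy $\bar\epsilon(\mu)\le H$.

(a) If $n\to\infty$ and $T/\log n\to\infty$, then

$$\mathrm{Reg}_n(\mathcal M_H)=(1+o(1))\frac{H}{\log\log n}.$$

(b) Suppose instead that the $n=m^2$ transitions form $m$ independent behavior trajectories of length $m$, each started from $\mu$. Then $\mathbb E\,\mathrm{Loss}(O)\le2\Phi_\mu(1/m)$ for every instance and every $\gamma$. On $\mathcal M_H$, this is at most $(4+o(1))H/\log n$.

Thus treating the transitions as independent, as the analysis of CPED does, can change the sample complexity by an exponential.

## 5 Examples

### 5.1 Rates for Standard Profiles

**Corollary 5.1.** Let $n\ge2$.

(a) Over instances whose support has at most $M\ge2$ pairs, with absolute constants,

$$\mathrm{Reg}_n\asymp\min\Big\{1,\ \frac{MB}{n\log(2B)}\Big\},\qquad B=\min\{M,T\}.$$

(b) Let $\rho$ be admissible with $\rho_i\asymp i^{-1/(1-\theta)}$, where $0<\theta<1$. With constants depending only on $\rho$,

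$$\mathrm{Reg}_n(\mathcal M(\rho))\asymp\min\Big\{\frac{T}{n^{\theta}\log(2T)},\ \frac1{n^{\theta^2}(\log n)^{\theta}}\Big\}.$$

The table compares the missing mass with the regret for large $n$.

| Data distribution | Missing-mass bound $\Phi(1/n)$ | Minimax regret as $T\to\infty$ |
|---|---|---|
| At most $M$ pairs | $M/n$ | $M^2/(n\log M)$ |
| Power law | $n^{-\theta}$ | $n^{-\theta^2}(\log n)^{-\theta}$ |
| Entropy at most $H$ | $H/\log n$ | $H/\log\log n$ |

### 5.2 The Role of the Assumptions

**Determinism.** Take two states, one action and reward one. The first state moves to the second with a small probability $\alpha$, and the second returns at once. Excluding the second state removes mass $q\le\alpha$, and $\Phi_\mu(q)\le2\alpha$. The loss nevertheless tends to one as $\gamma\to1$. So the horizon-free bound fails for stochastic transitions.

**Stationarity.** Start at a state that leads to a rewarding absorbing state, and let $\mu$ be the discounted occupancy. Excluding the first edge removes mass $1/T$ and loses all of the value. So the bound also fails for transient initial states.

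**Finiteness.** Our upper bounds use finiteness, but the threshold counterexamples do not need it. Replace each state and each action by a unit interval, and let transitions preserve the position within the state interval. This gives a piecewise constant Lebesgue density with the same likelihood values and the same losses.

## 6 Conclusion and Future Work

For finite deterministic systems with stationary data, the likelihood profile determines both the worst-case cost of a density threshold and the minimax regret. An accurate density alone does not make the mean-likelihood region useful, because that region can omit every route that sustains the reward.

Our lower bounds use large action sets, and the sharp rates for a fixed number of actions remain open. It would also be useful to know which controllability conditions give a horizon-free upper bound in continuous spaces.

# Appendix

We drop the subscript $\rho$ from $\Phi$, $\Lambda$ and $\Psi$. We often use $\lfloor x\rfloor\ge x/2$ for $x\ge1$.

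## A Cycles and Hard Instances

### A.1 Periodic walks

Write $\mu=\sum_Cw_C\mathbf 1_C$, where the $C$ are simple directed cycles and $w_C>0$. Such a decomposition is obtained by repeatedly subtracting the largest possible multiple of a cycle in the support.

A *pointed cycle* $\omega=(C,s_\omega)$ is a cycle together with one of its states. Give it probability $w_\omega=w_C$. These probabilities sum to $\sum_Cw_C|C|=1$.

Let $z_0,z_1,\dots$ be the periodic walk around $C$ from $s_\omega$, and let $G(\omega)$ be its normalized return. Each $z_i$ has law $\mu$, so $\mathbb E_\omega G=J(\pi_\beta)$. Hence

$$\mathrm{Loss}(K)\le\ell(K):=\mathbb E_\omega\big(G(\omega)-V_K(s_\omega)\big)_+ .$$

The function $\ell$ is nonnegative and nonincreasing in $K$.

**Lemma A.1.** Let $b_z\ge0$ and $q=\sum_z\mu_zb_z$. Let $\tau(\omega)$ be the first $i$ for which the sum of $b$ over the set $\{z_0,\dots,z_i\}$ is at least one, with $\tau=\infty$ if there is none. Then $\mathbb E_\omega\gamma^\tau\le\Lambda_\mu(q)$.

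*Proof.* We have $\gamma^\tau\le\sum_i\gamma^ib_{z_i}$, and the right side has mean $Tq$.

For the other bound, call $C$ bad if $\sum_{z\in C}b_z\ge1$. Then $\sum_{C\text{ bad}}w_C\le\sum_Cw_C\sum_{z\in C}b_z=q$. Therefore

$$\mathbb P_\omega(\tau<\infty)=\sum_{C\text{ bad}}w_C|C|=\sum_z\ \sum_{C\text{ bad},\,C\ni z}w_C\le\sum_z\min\{\mu_z,q\}.\qquad\square$$

### A.2 Instances from graphs

A circulation of total mass one on a finite directed multigraph defines a *unit-reward instance*. The edges leaving each state receive distinct action labels and reward one. All other actions give reward zero and lead to an absorbing state with reward zero. In such an instance $\pi_\beta$ is optimal, and

$$\mathrm{Loss}(K)=\sum_s\mu(s)(1-V_K(s))$$

is a sum of nonnegative terms.

**Lemma A.2.** Fix such a graph. For every algorithm, the supremum of the expected regret over action sets and labelings is at least $\mathbb E\,\mathrm{Loss}(O)$.

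*Proof.* Suppose the graph has $M$ edges. Use $A>M$ actions, and choose the labels uniformly at random, independently across states. Before the output policy first takes an unobserved action, it earns at most $V_O(s_0)$.

Condition on the sampled edges, their labels, and the run of the policy up to the choice of that action. The labels of the unobserved edges are still uniform among the unused labels. So the chosen action is an edge of the graph with probability at most $M/(A-M)$. Otherwise all further rewards are zero.

The average regret is thus at least $\mathbb E\,\mathrm{Loss}(O)-M/(A-M)$. Let $A\to\infty$. $\square$

We use three constructions.

**Padding.** Let $\rho$ be admissible and let $\nu$ be a circulation with $\Phi_\nu\le\Phi/2$. Its total mass is at most $1/2$. Add an isolated loop carrying the remaining mass, and call the result $\mu$. For $u\le1/2$ we have $\Phi_\mu(u)\le u+\Phi(u)/2\le\Phi(u)$. For $u\ge1/2$ we have $\Phi(u)=1$. So the unit-reward instances of $\mu$ lie in $\mathcal M(\rho)$.

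**Loops at level $t\le1/2$.** Take $\lfloor\Phi(t)/(2t)\rfloor\ge1$ isolated loops, each of mass $t$. By (1), their profile is at most $\Phi/2$. Their total mass is at least $\Phi(t)/4$.

**Rings.** A ring of flow $y$ consists of a corridor and a gate.

- The *corridor* is a path $v_0\to\dots\to v_L$ whose edges have mass $y$. We call $v_0,\dots,v_{L-1}$ the corridor states.
- The *gate* is a tree rooted at $v_L$ with $D$ layers of edges. Layer $j$ has $W_j$ edges of mass $y/W_j$, where $W_j$ divides $W_{j+1}$. Each edge of layer $j<D$ is followed by $W_{j+1}/W_j$ edges. All edges of layer $D$ end at $v_0$.

A ring is a circulation, and its gate has $W_D$ crossing paths. If $K$ contains none of these paths, every walk in $K$ from a corridor state has at most $L+D-1$ edges. In that case

$$V_K(v_i)\le(L+D-1)/T\qquad(0\le i<L).\tag{3}$$

A given set of distinct edges is contained in $O$ with probability at most $\prod_z(n\mu_z)$, by a union bound over sample indices. Hence

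$$\mathbb P(O\text{ contains a crossing})\le W_D\prod_{j\le D}\frac{ny}{W_j}=ny\prod_{j<D}\frac{ny}{W_j}.\tag{4}$$

## B Proof of Theorem 4.1

For part (a), apply Lemma A.1 with $b=\mathbf 1_{K^c}$. The walk stays in $K$ before time $\tau$, so $G(\omega)-V_K(s_\omega)\le\gamma^\tau$.

The upper bound in part (b) follows because $\mu\{z:\mu_z\le t\}\le\Phi_\mu(t)\le\Phi(t)$.

For the lower bound, put $\phi=\Phi(t)\ge t$. If $\Lambda(\phi)<4\phi$, the padded loops at level $t$ lose at least $\phi/4\ge\Lambda(\phi)/16$.

Otherwise, concavity gives $\phi/t\ge\Phi(\phi)/\phi\ge4$. Take one ring with

$$D=1,\qquad W_1=\Big\lfloor\frac{\phi}{4t}\Big\rfloor,\qquad y=W_1t\in\Big[\frac\phi8,\frac\phi4\Big],\qquad L=\Big\lfloor\frac{\Lambda(\phi)}{4\phi}\Big\rfloor\ge1.$$

By (1), the profiles of the gate and the corridor satisfy

$$W_1\min\{u,t\}\le\tfrac14\Phi(u),\qquad L\min\{u,y\}\le\tfrac14\Phi(\phi)\min\{1,u/\phi\}\le\tfrac14\Phi(u).$$

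So the ring can be padded. The gate edges have mass $t$ and are rejected. By (3), each corridor state has value at most $L/T\le1/4$. The loss is at least $\frac34Ly\ge\frac3{256}\Lambda(\phi)\ge\frac1{86}\Lambda(\phi)$. $\square$

## C Proof of Theorem 4.2

### C.1 The example

Let $w\in(0,1]$ and $N\ge3$. Take a ring with unit rewards and

$$y=w/N,\qquad L=N-2,\qquad D=1,\qquad W_1=\lfloor e^N\rfloor.$$

Add a loop of mass $y$ and reward zero at $v_L$. If $w<1$, also add an isolated loop of mass $1-w$ and reward zero. Then $J(\pi_\beta)=w(1-1/N)$ and

$$\bar\epsilon(\mu)=h(w)+w\log N+\frac wN\log W_1\le h(w)+w(1+\log N).\tag{5}$$

Each gate edge has $-\log\mu_z\ge\log(NW_1)\ge N$. So the gate is rejected for every $\epsilon\le N$, and a safe walk collects at most $L$ unit rewards.

Take $w=1$. The corridor edges and the loop at $v_L$ have $-\log\mu_z=\log N<\bar\epsilon(\mu)$, so they are safe. This proves part (a).

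For the lower bound in part (b), take

$$w=\delta+H^{-2},\qquad N=\Big\lfloor\exp\Big(\frac{H-h(w)}w-1\Big)\Big\rfloor.$$

By (5), $\bar\epsilon(\mu)\le H$. For $\epsilon\le N$, the loss is at least $w(1-1/N)-N/T$. This exceeds $\delta$ when $H$ is large and $T$ is then chosen large enough. Hence $\epsilon^*\ge N$. Finally, replacing $w$ by $\delta$ changes the exponent in $N$ by $O(1/H)$.

### C.2 The upper bound

Fix $\zeta>0$ and let $\log\epsilon=(H-h(\delta))/\delta-1+\zeta$. Suppose that $\bar\epsilon(p)\le H$ and that $K=K_\epsilon(p)$ has loss greater than $\delta$. We derive a contradiction for large $H$.

Put $q=\mu(K^c)$. Markov's inequality gives $q\le H/\epsilon=o(1)$. This bound makes all the $o(1)$ terms below uniform over instances and models. By Theorem 4.1(a), $\Phi_\mu(q)>\delta$. Thus $q>0$ and

$$w:=\sum_{z\in K}\min\{\mu_z,q\}\in[\delta-q,1].$$

Let $\eta(x)=x\log(1/x)$ and $g(v)=\eta(q+v)-\eta(q)$. The function $g$ is concave with $g(0)=0$, so it is subadditive. Moreover,

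$$\eta(\mu_z)\ge\min\{\mu_z,q\}\log(1/q)+g\big((\mu_z-q)_+\big).$$

Since $\sum_{z\in K}(\mu_z-q)_+=1-q-w$, summing over $K$ gives

$$\sum_{z\in K}\eta(\mu_z)\ge w\log(1/q)+\eta(1-w)-\eta(q)\ge\delta\log(1/q)+\eta(1-\delta)-o(1).$$

For the last step, the middle expression is concave in $w$, and the bound holds at both endpoints $w=\delta-q$ and $w=1$.

We also have $\sum_{z\in K}\mu_z\log(\mu_z/p_z)\ge\sum_{z\in K}(\mu_z-p_z)\ge-q$. The pairs outside $K$ contribute at least $q\epsilon$ to $\bar\epsilon(p)$. Therefore

$$H\ge q\epsilon+\delta\log(1/q)+\eta(1-\delta)-o(1).$$

The sum of the first two terms is smallest at $q=\delta/\epsilon$. This gives

$$H\ge\delta(1+\log\epsilon)+h(\delta)-o(1)=H+\delta\zeta-o(1),$$

which is false for large $H$. Since $\zeta$ was arbitrary, the proof is complete. $\square$

## D Proof of Theorem 4.3

### D.1 Upper bound

First draw a Poisson number of samples with mean $n$. The edges are then observed independently, edge $z$ with probability $1-e^{-n\mu_z}$. Edges of mass zero play no role.

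Fix $k\ge1$ and put $\kappa=k/2$. Call $z$ *rare* if $n\mu_z\le\kappa$, and *common* otherwise. Condition on which common edges are observed. For a rare edge, let $c_z=-\log(1-e^{-n\mu_z})$, and write $c(E)=\sum_{z\in E}c_z$. Define

$$b_z=\begin{cases}\min\{1,c_z/\kappa\},&z\text{ rare},\\ \mathbf 1\{z\notin O\},&z\text{ common}.\end{cases}$$

Let $\tau$ be as in Lemma A.1. Let $G'(\omega)$ be the normalized return collected before time $\tau$, and let $E_\omega$ be the set of rare edges used before time $\tau$. Then $G-G'\le\gamma^\tau$ and $c(E_\omega)<\kappa$. Every common edge used before time $\tau$ is observed. Consequently,

$$E_\omega\subseteq O\quad\Longrightarrow\quad V_O(s_\omega)\ge G'(\omega).\tag{6}$$

**Step 1: the cost of stopping.** Put $x=n\mu_z$. For a rare edge, $e^x\ge1+x$ gives $c_z\le\log(1+1/x)$. For a common edge, $e^x\ge x+x^2$ gives

$$\kappa e^{-x}\le xe^{-x}\le\frac1{1+x}\le\log(1+1/x).$$

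Averaging over the common edges, we get $\mathbb E\sum_z\mu_zb_z\le\Psi_\mu(\kappa)$. Lemma A.1 and Jensen's inequality yield

$$\mathbb E\,\mathbb E_\omega(G-G')\le\Lambda_\mu(\Psi_\mu(\kappa)).\tag{7}$$

**Step 2: a good route survives.** We work under the conditioning above. Fix a state $s$ and a level $v\in[0,1]$. Let

$$\mathcal F=\{\omega:s_\omega=s,\ G'(\omega)>v\},\qquad y_s(v)=\sum_{\omega\in\mathcal F}w_\omega\le\mu(s).$$

Write $y=y_s(v)$ and suppose $y>0$. The variable

$$Z=\sum_{\omega\in\mathcal F}w_\omega e^{c(E_\omega)}\mathbf 1\{E_\omega\subseteq O\}$$

has mean $y$ and second moment

$$\mathbb EZ^2=\sum_{\omega,\omega'\in\mathcal F}w_\omega w_{\omega'}e^{c(E_\omega\cap E_{\omega'})}.$$

Distinct members of $\mathcal F$ come from distinct cycles. So, for each $\omega$,

$$\sum_{\omega'\in\mathcal F}w_{\omega'}\,c(E_\omega\cap E_{\omega'})\le\sum_{z\in E_\omega}c_z\mu_z\le\frac{\kappa^2}n.$$

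On $[0,\kappa]$ we have $e^x\le1+x(e^\kappa-1)/\kappa$. Since $\kappa(e^\kappa-1)\le e^{2\kappa}$, it follows that $\mathbb EZ^2\le y^2+y\Delta$ with $\Delta=e^k/n$.

The Cauchy–Schwarz inequality gives $\mathbb P(Z=0)\le\Delta/(y+\Delta)$. By (6), $Z>0$ implies $V_O(s)>v$. Thus

$$y_s(v)\,\mathbb P(V_O(s)\le v)\le\min\{\mu(s),\Delta\}.$$

Integrating over $v$ and summing over $s$,

$$\mathbb E\,\mathbb E_\omega\big(G'-V_O(s_\omega)\big)_+=\sum_s\int_0^1y_s(v)\,\mathbb P(V_O(s)\le v)\,dv\le\sum_s\min\{\mu(s),\Delta\}\le\Phi_\mu(\Delta).\tag{8}$$

This bound does not depend on the conditioning.

**Step 3: conclusion.** The function $F(x)=\min\{x,(x/\kappa)\log(1+1/(nx))\}$ is concave, nondecreasing and bounded, and it tends to zero at zero. So $F(x)=\int\min\{x,u\}\,\lambda(du)$ for the nonnegative measure $\lambda=-dF'$. Consequently,

$$\Psi_\mu(\kappa)=\int\Phi_\mu\,d\lambda\le\int\Phi\,d\lambda=\Psi(\kappa)\le2\Psi(k).$$

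By (7) and (8), the Poisson sample satisfies $\mathbb E\ell(O)\le\Phi(e^k/n)+2\Lambda(\Psi(k))$.

A Poisson variable with integer mean $n$ has median $n$. Since $\ell$ is nonnegative and nonincreasing, its mean under exactly $n$ samples is at most twice its mean under the Poisson sample. Taking the infimum over $k$ gives $\mathbb E\,\mathrm{Loss}(O)\le4R_n(\rho)$.

### D.2 Lower bound

Put $\phi=\Phi(1/n)$. Each loop at level $1/(2n)$ is unobserved with probability at least $1/2$. Padding and Lemma A.2 give

$$\mathrm{Reg}_n(\mathcal M(\rho))\ge\Phi(1/(2n))/8\ge\phi/16.\tag{9}$$

**Step 1: choosing the scale.** If $\Phi(e^5/n)\ge\Lambda(\Psi(5))$, then $R_n\le2e^5\phi$. In this case (9) suffices, because $32e^5<5000$.

Otherwise, let $k>5$ be the first solution of $\Phi(e^k/n)=\Lambda(\Psi(k))$. It exists because both sides are continuous, the left side tends to one, and the right side tends to zero. Put $x=e^k/n$ and $\psi=\Psi(k)$.

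For $k'\in[5,k)$ we have $\Phi(e^{k'}/n)<\Phi(\Psi(k'))$, and hence $e^{k'}/n<\Psi(k')$. Passing to the limit and using the definition of $k$,

$$x\le\psi,\qquad\Phi(x)\le T\psi,\qquad R_n\le2\Phi(x).\tag{10}$$

If $\Phi(x)<12\phi$, then (9) again suffices. We therefore assume $\Phi(x)\ge12\phi$.

**Step 2: cutting $\rho$ into layers.** Let $\sigma_i=\min\{\rho_i,1/n\}$, so that $\sum_i\sigma_i=\phi$. Let $t(\cdot)$ be the nondecreasing step function on $(0,\phi]$ that takes the value $\sigma_i$ on an interval of length $\sigma_i$, for each $i$. Set

$$g(v)=\min\Big\{k,\ \log\frac{e}{n\,t(v)}\Big\}.$$

This function is nonincreasing and takes values in $[1,k]$. Checking the cases $\rho_i\ge1/n$ and $\rho_i<1/n$ separately gives

$$\rho_i\min\Big\{k,\log\Big(1+\frac1{n\rho_i}\Big)\Big\}\le\sigma_i\min\Big\{k,\log\frac e{n\sigma_i}\Big\}.$$

Hence $\int_0^\phi g\ge k\psi$. In particular, $\psi\le\phi$.

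Let $d=\psi/3$ and $D=\lfloor\phi/d\rfloor\ge3$. For $1\le j\le D$, put $t_j=t((D+1-j)d)$. By monotonicity of $g$,

$$d\sum_{i=2}^Dg(id)\ge\int_{2d}^\phi g\ge k\psi-2kd=kd.$$

It follows that

$$\prod_{j<D}\frac{nt_j}e\le e^{-k}.\tag{11}$$

By monotonicity of $t$, for every $u\ge0$,

$$d\sum_{j\le D}\min\{1,u/t_j\}\le\int_0^\phi\min\{1,u/t(v)\}\,dv=\sum_i\min\{\sigma_i,u\}\le\Phi(u).\tag{12}$$

**Step 3: the instance.** Take $m$ disjoint rings, each with $D$ gate layers, where

$$m=\Big\lfloor\frac\psi x\Big\rfloor,\qquad y=\frac x{66},\qquad L=\Big\lfloor\frac{\Phi(x)}{4\psi}\Big\rfloor.$$

By (10) and $\Phi(x)\ge12\phi$,

$$m\ge1,\qquad \frac\psi{132}\le my\le\frac\psi{66},\qquad D\le L\le\frac T4.$$

Let $W_j$ be the smallest power of two that is at least $ey/t_j$. These widths are nondecreasing, so each divides the next. Since $e^5>66$, we have $y\ge1/n\ge t_j$, and hence $W_j\le2ey/t_j$.

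By (12), the gates have total profile

$$m\sum_j\min\{y,uW_j\}\le\frac{2e\,my}d\,\Phi(u)\le\frac{6e}{66}\Phi(u)\le\tfrac14\Phi(u).$$

By (1), the corridors have total profile

$$mL\min\{u,y\}\le\tfrac14\Phi(x)\min\{1,u/x\}\le\tfrac14\Phi(u).$$

After padding, we obtain unit-reward instances in $\mathcal M(\rho)$.

**Step 4: the regret.** By (4) and (11), a given gate has an observed crossing with probability at most $nye^{-k}=1/66$. If it has none, (3) bounds the values of its corridor states by $2L/T\le1/2$.

The corridor states have total mass

$$mLy\ge\frac\psi{132}\cdot\frac{\Phi(x)}{8\psi}=\frac{\Phi(x)}{1056}.$$

Lemma A.2 and (10) now give

$$\mathrm{Reg}_n(\mathcal M(\rho))\ge\frac{65}{66}\cdot\frac12\cdot\frac{\Phi(x)}{1056}\ge\frac{R_n(\rho)}{5000}.\qquad\square$$

## E Proof of Theorem 4.4

**Part (a), upper bound.** Let $0<u\le1/4$. For $x\le1/2$ we have $x\log(1/x)\ge\min\{x,u\}\log(1/u)$. This is immediate for $x\le u$. On $[u,1/2]$ it follows from concavity and $u\log(1/u)\le\frac12\log2$. At most one atom of $\mu$ exceeds $1/2$, so on $\mathcal M_H$,

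$$\Phi_\mu(u)\le u+\frac H{\log(1/u)}.\tag{13}$$

Applying (13) twice in (2) gives

$$\mathbb E\,\mathrm{Loss}(O)\le\Phi_\mu(\Phi_\mu(1/n))\le(1+o(1))\frac H{\log\log n}.$$

**Part (a), lower bound.** Fix $\zeta\in(0,1)$. Put $N=\lceil\log n\rceil$ and $w=(1-\zeta)H/\log\log n$. Take an isolated loop of mass $1-w$ and one ring with

$$y=w/N,\qquad L=N-2,\qquad D=2,\qquad W_1=W_2=n^3.$$

The entropy is

$$h(w)+w\log N+2y\log n^3\le h(w)+w(\log N+6).$$

The right side tends to $(1-\zeta)H$, so the unit-reward instances lie in $\mathcal M_H$ for large $n$.

By (4), a crossing is observed with probability at most $1/n$. By (3) and Lemma A.2, the minimax regret is at least

$$(1-1/n)(1-N/T)Ly=(1-o(1))w.$$

Let $\zeta\to0$.

**Part (b).** Consider one trajectory with states $s_i$, edges $z_i$ for $0\le i<m$, and edge set $K$. Erasing cycles as they form splits its $m$ steps into simple cycles and one path with at most $|K|$ edges.

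For each such cycle $C$, following $C$ forever shows that $\sum_{s\in C}V_K(s)\ge\sum_{z\in C}r(z)$. Hence

$$\sum_{i<m}V_K(s_i)\ge\sum_{i<m}r(z_i)-|K|.$$

Also $\mathbb E|K|\le\sum_z\min\{1,m\mu_z\}=m\Phi_\mu(1/m)$.

Choose an independent uniform index $I<m$, and put $X=s_I$ and $Y=V_K(s_I)$. Then $X$ has the state marginal of $\mu$, and $\mathbb EY\ge J(\pi_\beta)-\Phi_\mu(1/m)$.

The $m$ trajectories give independent copies $(X_j,Y_j)$. We have $V_O(s)\ge Y_j$ for the first $j$ with $X_j=s$, if there is one. Thus

$$\mathbb EV_O(s)\ge\big(1-(1-\mu(s))^m\big)\,\mathbb E[Y\mid X=s].$$

Multiply by $\mu(s)$ and sum over $s$. Since $\sum_s\mu(s)(1-\mu(s))^m\le\Phi_\mu(1/m)$, we obtain $\mathbb E\,\mathrm{Loss}(O)\le2\Phi_\mu(1/m)$. The final claim follows from (13). $\square$

## F Proof of Corollary 5.1

For fixed $\theta>0$ and all $B\ge1$,

$$\inf_{k\ge1}\big(e^{\theta k}+B/k\big)\asymp\frac B{\log(2B)}.\tag{14}$$

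For the upper bound, take $k=\max\{1,(\log B)/(2\theta)\}$. For the lower bound, use the second term when $k\le\theta^{-1}\log(2B)$, and the first term otherwise.

**Part (a).** The class is $\mathcal M(\rho)$ for $\rho$ uniform on $M$ points. Here $\Phi(u)=\min\{Mu,1\}$ and $\Lambda(q)=\min\{Bq,1\}$. If $n<M$, then $R_n\asymp1$, as claimed. If $n\ge M$, then $\Psi(k)=k^{-1}\log(1+M/n)\asymp M/(nk)$. Theorem 4.3 and (14) with $\theta=1$ give the result.

**Part (b).** We have $\Phi(u)\asymp\min\{1,u^\theta\}$. For $k\ge1$,

$$(\log2)\,\Phi(1/n)\le k\Psi(k)\le\sum_i\rho_i\log\Big(1+\frac1{n\rho_i}\Big)\lesssim n^{-\theta},$$

where the last bound follows by splitting the sum at $i=n^{1-\theta}$. So $\Psi(k)\asymp n^{-\theta}/k$, and

$$R_n\asymp\min\Big\{1,\ n^{-\theta}\inf_{k\ge1}\big(e^{\theta k}+T/k\big),\ n^{-\theta}\inf_{k\ge1}\big(e^k+n^{1-\theta}/k\big)^\theta\Big\}.$$

Applying (14) to both infima and using Theorem 4.3 completes the proof. $\square$
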